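# Learning a Hidden Layer of Noisy ReLUs from Two Labels per Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daskalakis, Gouleakis, Tzamos and Zampetakis used truncated regression to learn a noisy ReLU, $x\mapsto\max\{0,w^Tx+\eta\}$ with $\eta\sim\mathcal N(0,1)$. We ask what happens when $m$ such units are hidden and only a weighted sum of them is observed. We show that their noise makes the network easy to learn, provided that every input is labeled twice. For Gaussian inputs in $\mathbb R^k$, our algorithm learns the mean output in fully polynomial time, from a number of examples nearly linear in $k$. The output weights may have arbitrary signs, and the hidden weights need no separation, rank or genericity condition. Any inverse polynomial amount of noise suffices. For worst-case deterministic networks, comparable algorithms are known only when all, or all but a few, output weights are positive.

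We also show that no polynomial statistical query algorithm can learn these networks from one label per input. Nor can one learn from two labels if the noise is placed only at the output.

## 1 Introduction

A noisy ReLU adds Gaussian noise to its input before rectifying it [NH10, BLC13]. When the output of such a unit is visible, its positive values are samples of a truncated linear regression. This observation led [DGTZ20, Section 5] to an efficient algorithm for single-layer noisy networks. The reduction is lost once the units are hidden, that is, when we only see

$$y=\sum_{j=1}^m a_j\max\{0,\,w_j^Tx+\eta_j\}.$$

We can no longer tell which units were truncated. Without the noise, this is the problem of learning a one-hidden-layer ReLU network, where units of opposite sign can cancel each other's low-order moments. The general algorithms for it take time exponential in $m$, even for Gaussian inputs.

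*Does the noise in the activations make a hidden layer harder or easier to learn?*

The answer depends on how often the network is run on each input.

- **Two labels suffice.** Suppose that each Gaussian input comes with two independent outputs. If $\sum_j|a_j|\le1$ and $\|w_j\|_2\le B$, we learn $\mathbb E[y\mid x]$ to $L^2$ error $\varepsilon$ in polynomial time from $\tilde O(k)\cdot\mathrm{poly}(m,B,1/\varepsilon)$ examples (Theorem 1).
- **One label does not.** For every constant $C$, there are networks of constant width on which a statistical query algorithm needs $k^C$ queries or tolerance $k^{-C}$ (Theorem 2).
- **The noise must be inside.** The same lower bound holds for two labels if each hidden unit is replaced by its mean and only the output is noisy (Theorem 2).

In particular, every bias-free ReLU network with one hidden layer becomes learnable from two labels once its units carry an inverse polynomial amount of noise (Corollary 1). The learner never chooses an input.

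Unlike [DGTZ20], we assume Gaussian inputs, and we output a predictor rather than the weights. Some restriction on the inputs is needed: one constant coordinate already makes the problem cryptographically hard (Proposition 1). The degrees of our polynomials are large, and we have not optimized them.

### 1.1 Overview of the Techniques

Two labels give an unbiased estimate of the conditional variance. Since the units have independent noise, this variance is $\sum_j a_j^2\,v(w_j^Tx)$ for a fixed function $v$, and the signs have disappeared. We show that the even part of $v$ is a constant minus a mixture of centered Gaussian bumps. The variance therefore defines a positive semidefinite kernel, built from plane waves along the hidden directions. These waves suffice to represent the mean output, whatever the signs are.

We then construct a small space that nearly contains these waves. Write $x$ as a normalized sum of $N$ independent Gaussians. A wave in $x$ is a product of $N$ slow waves in independent variables, and each factor is nearly affine. Starting from the affine functions, we repeatedly take a tensor square and compress it by principal component analysis of the kernel. By independence, a tensor square at most doubles the squared error. Hence $\log_2N$ rounds lose only a polynomial factor, and a linear regression finishes the algorithm.

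A single label reveals the variance only in the combination $\mathbb E[y\mid x]^2+\mathrm{Var}(y\mid x)$. Our lower bound uses a fixed point argument to make the mean conceal the noise in any prescribed number of moments.

### 1.2 Further Related Work

For deterministic bias-free networks with Gaussian inputs, [DK24a] handles arbitrary signs in time $(km/\varepsilon)^{O(m)}$. Superpolynomial lower bounds are known for correlational queries [DKKZ20, GGJ+20]. Positive output weights were handled in time $\mathrm{poly}(k,m)2^{\mathrm{poly}(1/\varepsilon)}$ in [DK24b], and recently in fully polynomial time in [Zhe26, DDWZ26]. The preprint [Neg27] allows a few negative weights. These are the closest algorithmic results. We remove the sign restriction altogether, in a different observation model. Arbitrary signs can also be handled when the learner chooses its inputs [CKM21].

Alternating tensor products with low-rank projections is an idea of Liu and Li [LL22], developed in [DK24b]. Our binary tree of projections is a hierarchical singular value decomposition [Gra10]. We claim no priority for this method as a way to learn positive sums. Our contribution is to show that activation noise supplies the required positivity for every signed network. Using the variance across repeated trials to study hidden units has a precedent in electrophysiology [Sig80].

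Our lower bound follows the hidden direction method of [DKS17]. Single-index models with many vanishing joint moments appear in [DPLB24]. Here they have to be realized exactly by a finite network, including its own noise.

## 2 Preliminaries

**Notation.** We write $z_+=\max\{0,z\}$ and $\mathrm i=\sqrt{-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$. Unless indicated otherwise, function norms are Gaussian $L^2$ norms and matrix norms are spectral norms. The letter $C$ denotes an absolute constant. Running times count real arithmetic operations, Gaussian draws and symmetric eigendecompositions.

**Hermite Polynomials.** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For unit vectors $u,u'$, the inner product of $h_l(u^Tx)$ and $h_{l'}(u'^Tx)$ is $\mathbb 1\{l=l'\}(u^Tu')^l$. Also,
$$e^{\mathrm i\lambda t}=e^{-\lambda^2/2}\sum_{l\ge0}\frac{(\mathrm i\lambda)^l}{\sqrt{l!}}h_l(t).$$
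Consequently,
$$\mathrm{dist}^2\big(e^{\mathrm i\lambda t},\ \text{polynomials of degree}\le D\big)=\mathbb P\big(\mathrm{Poisson}(\lambda^2)>D\big).\tag{1}$$
This is at most $\lambda^2/D$, and at most $\lambda^4/2$ when $D=1$.

**Lifting.** Equip $\Omega_\ell=(\mathbb R^k)^{2^\ell}$ with the standard Gaussian measure, and let $\mathcal H_\ell$ be its complex $L^2$ space. Thus $\mathcal H_{\ell+1}=\mathcal H_\ell\otimes\mathcal H_\ell$. For $X\in\Omega_\ell$ put $\bar X=2^{-\ell/2}\sum_iX_i$. The *waves* $e_{\ell,\xi}(X)=\exp(\mathrm i\,\xi^T\bar X)$ are unit vectors, and
$$e_{\ell+1,\xi}=e_{\ell,\xi/\sqrt2}\otimes e_{\ell,\xi/\sqrt2}.\tag{2}$$
For $x\in\mathbb R^k$ and $G\in\Omega_\ell$, define $X=\mathrm{Lift}_\ell(x;G)$ by
$$X_i=G_i+2^{-\ell/2}(x-\bar G).$$
Then $\bar X=x$. If $x$ and $G$ are independent standard Gaussians, then $X$ is standard Gaussian, since we have only resampled one orthogonal component of $G$.

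## 3 Noisy Network Model

On input $x\in\mathbb R^k$, a *noisy network* of width $m$ outputs
$$y=\sum_{j=1}^m a_j(w_j^Tx+\eta_j)_++\tau\eta_0,\tag{3}$$
where $\eta_0,\dots,\eta_m$ are fresh independent standard normal variables. Its mean output is
$$f(x)=\sum_j a_j\,g(w_j^Tx),\qquad g(t)=\mathbb E(t+\eta)_+ .$$

**Definition 1 (Twice-Labeled Example).** A twice-labeled example is a triple $(x,y,y')$, where $x\sim\mathcal N(0,I_k)$ and $y,y'$ come from two independent runs of (3) on $x$.

**Assumption 1 (Bounded Parameters).** We have $\sum_j|a_j|\le1$, $0\le\tau\le1$ and $\|w_j\|_2\le B$ for all $j$. The learner knows $m$ and $B\ge1$.

The first two bounds only fix the scale of the labels. The output noise $\tau$ is unknown and may be zero.

## 4 Learning a Noisy Network from Two Labels

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. There is an algorithm that draws*
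$$k\log^3(2k)\cdot\mathrm{poly}(m,B,1/\varepsilon)$$
*twice-labeled examples, runs in time $\mathrm{poly}(k,m,B,1/\varepsilon)$, and outputs an arithmetic circuit $\hat f$ such that $\|\hat f-f\|\le\varepsilon$ with probability at least $9/10$.*

The polynomial dependence on $B$ allows the noise to be very small.

**Corollary 1.** *Let $F(x)=\sum_{j=1}^m a_j(u_j^Tx)_+$, where $\sum_j|a_j|\le1$ and $\|u_j\|_2\le1$. Suppose that the input of unit $j$ receives independent Gaussian noise of unknown standard deviation $\sigma_j\in[\sigma,\varepsilon]$, where $0<\sigma\le\varepsilon<1$. Then $F$ can be learned to error $\varepsilon$ from twice-labeled examples in time $\mathrm{poly}(k,m,1/\sigma)$.*

*Proof.* The observed network has the form (3), with output weights $a_j\sigma_j$ and hidden weights $u_j/\sigma_j$. Its mean is uniformly within $\varepsilon/\sqrt{2\pi}$ of $F$, because $0\le\mathbb E(t+\sigma_j\eta)_+-t_+\le\sigma_j\mathbb E\eta_+$. Apply Theorem 1 with $B=1/\sigma$ and accuracy $\varepsilon/2$. ∎

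### 4.1 Outline of Proof of Theorem 1

Set $\theta=\varepsilon/20$ and $\delta=\theta/(3B^2)$. Let $N=2^L$ be the least power of two with $N\ge10mB^4/(\delta^4\theta^2)$, and put
$$D=\lceil B^2N^3\rceil,\qquad r=mD,\qquad \Delta=\frac1{2rN^3}.$$

Let $U_0\subset\mathcal H_0$ be the space of affine functions. For $\ell=0,\dots,L-1$, we choose a subspace $W_\ell\subseteq U_\ell$ of dimension at most $r+1$ that contains the constants. We then set $U_{\ell+1}=W_\ell\otimes W_\ell$. Every space is stored through a real orthonormal basis whose first element is $1$.

The proof has four steps.

1. Section 4.2 extracts a positive semidefinite kernel from the two labels.
2. Section 4.3 uses the kernel to choose $W_\ell$.
3. Section 4.4 shows that $U_L$ nearly contains $f(\bar X)$.
4. Section 4.5 estimates the projection of $f(\bar X)$ onto $U_L$.

### 4.2 The Variance of a Noisy ReLU

**Lemma 1.** *Let $v(t)=\mathrm{Var}\big((t+\eta)_+\big)$. There is a probability density $\mu$, which is a mixture of centered normal densities with variances in $[1,2]$, such that*
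$$v(t)=\Phi(t)-\frac1{2\pi}\,\mathbb E_{\omega\sim\mu}\cos(\omega t).$$

*Proof.* Let $K(\rho)=\mathbb E[(t+\eta)_+(t+\eta')_+]$, where $\eta,\eta'$ are jointly normal with zero means, unit variances and correlation $\rho$. Price's differentiation formula [Pri58] gives
$$K'(\rho)=\mathbb P(t+\eta>0,\ t+\eta'>0),\qquad K''(\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}} .$$
Since $K'(\rho)\to\Phi(t)$ as $\rho\to1$, integration by parts yields
$$v(t)=K(1)-K(0)=\Phi(t)-\frac1{2\pi}\int_0^1\frac{\rho}{\sqrt{1-\rho^2}}\,e^{-t^2/(1+\rho)}\,d\rho .$$
The function $\rho/\sqrt{1-\rho^2}$ is a probability density on $(0,1)$. The function $e^{-t^2/(1+\rho)}$ is the characteristic function of $\mathcal N(0,2/(1+\rho))$. ∎

Define a positive symmetric measure $\nu$ on $\mathbb R^k$ by
$$\int F\,d\nu=\sum_j a_j^2\,\mathbb E_{\omega\sim\mu}F(\omega w_j).$$
Assumption 1 and the range of the variances give
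$$\int\|\xi\|_2^2\,d\nu\le2B^2,\qquad\int\|\xi\|_2^4\,d\nu\le12B^4,\qquad\phi\le\sqrt2\,\mu.\tag{4}$$
The density $\mu$ decreases in $|\omega|$. So for $0<s\le1$, the density of $s\omega$ is at most $\mu/s$, and
$$\int F(s\xi)\,d\nu(\xi)\le\frac1s\int F(\xi)\,d\nu(\xi)\qquad\text{for all }F\ge0.\tag{5}$$
This inequality lets one kernel serve at every level of the construction.

Given an example $(x,y,y')$ and a level $\ell$, draw a uniform sign $\chi$ and a standard Gaussian $G\in\Omega_{\ell+1}$. Define $Z\in\mathbb R$ and $X,X'\in\Omega_\ell$ by
$$Z=-\pi(y-y')^2,\qquad (X,-X')=\mathrm{Lift}_{\ell+1}(\chi x;G).\tag{6}$$

**Lemma 2.** *The vectors $X,X'$ are independent standard Gaussians. For a number $c_0$ that depends only on the network,*
$$\mathbb E[Z\mid X,X']=c_0+\int e_{\ell,\xi/\sqrt2}(X)\,\overline{e_{\ell,\xi/\sqrt2}(X')}\,d\nu(\xi).$$
*Moreover, $\mathbb E[|Z|^q\mid X,X']\le(Cq)^q$ for every $q\ge2$.*

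*Proof.* The first claim is the property of lifting noted in Section 2. By independence of the noise variables,
$$\mathbb E[Z\mid x]=-2\pi\Big(\tau^2+\sum_j a_j^2\,v(w_j^Tx)\Big).$$
The pair $(X,X')$ determines $\chi x=(\bar X-\bar X')/\sqrt2$ and is independent of $\chi$. Hence $\mathbb E[Z\mid X,X']$ is the even part of the function above, evaluated at $\chi x$. The even part of $\Phi$ is constant, so Lemma 1 and the symmetry of $\nu$ give the formula.

Finally, $|y-y'|\le\sum_j|a_j||\eta_j-\eta_j'|+\tau|\eta_0-\eta'_0|$. The right side is independent of $(X,X')$ and has $L^{2q}$ norm $O(\sqrt q)$. ∎

### 4.3 Compressing a Feature Space

Let $(1,\Psi)$ be the stored basis of $U_\ell$, where $\Psi:\Omega_\ell\to\mathbb R^d$. Then $\mathbb E\Psi=0$, so Lemma 2 gives
$$M:=\mathbb E\big[Z\,\Psi(X)\Psi(X')^T\big]=\int c_\xi c_\xi^*\,d\nu(\xi),\qquad c_\xi:=\mathbb E\big[e_{\ell,\xi/\sqrt2}(X)\Psi(X)\big].\tag{7}$$
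Let $\hat M$ be the symmetric part of the average of $Z\,\Psi(X)\Psi(X')^T$ over $n$ fresh examples. The following lemma is proved in Appendix A.1.

**Lemma 3.** *For a suitable $n=k\log^3(2k)\cdot\mathrm{poly}(r,N)$, at every level and conditionally on the previous levels, $\|\hat M-M\|\le\Delta$ with probability at least $1-1/(20L)$.*

If $d\le r$, set $W_\ell=U_\ell$. Otherwise, let $b_1,\dots,b_r$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat M$. Let $W_\ell$ have the basis $1,b_1^T\Psi,\dots,b_r^T\Psi$. This basis is exactly orthonormal, regardless of the error in $\hat M$. Define the compression loss
$$\mathrm{loss}_\ell(\xi)=\mathrm{dist}^2(e_{\ell,\xi/\sqrt2},W_\ell)-\mathrm{dist}^2(e_{\ell,\xi/\sqrt2},U_\ell)\ \ge0 .$$

**Lemma 4.** *If $\|\hat M-M\|\le\Delta$, then $\int\mathrm{loss}_\ell\,d\nu\le2N^{-3}$.*

*Proof.* We may assume $d>r$. Let $\hat Q$ be the orthogonal projection onto the span of $b_1,\dots,b_r$. By Pythagoras, $\mathrm{loss}_\ell(\xi)=\|(I-\hat Q)c_\xi\|_2^2$. By (7), its integral is $\mathrm{tr}((I-\hat Q)M)$. Every orthogonal projection $Q$ of rank $r$ satisfies $\mathrm{tr}(Q\hat M)\le\mathrm{tr}(\hat Q\hat M)$, and therefore
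$$\mathrm{tr}((I-\hat Q)M)\le\mathrm{tr}((I-Q)M)+2r\Delta .$$

Choose $Q$ whose range contains the $mD=r$ vectors $\mathbb E[(w_j^T\bar X)^l\,\Psi(X)]$, for $1\le j\le m$ and $1\le l\le D$. For $\xi=\omega w_j$, let $P$ be the best approximation of $e_{\ell,\xi/\sqrt2}$ by a polynomial of degree at most $D$ in $w_j^T\bar X$. Then $(I-Q)\mathbb E[P\Psi]=0$. Bessel's inequality and (1) give
$$\|(I-Q)c_\xi\|_2^2\le\|e_{\ell,\xi/\sqrt2}-P\|^2\le\frac{\|\xi\|_2^2}{2D}.$$
By (4), $\mathrm{tr}((I-Q)M)\le B^2/D\le N^{-3}$. Since $2r\Delta=N^{-3}$, the lemma follows. ∎

### 4.4 Approximation of the Mean Output

Throughout this subsection we assume that $\|\hat M-M\|\le\Delta$ at all $L$ levels.

**Lemma 5.** $\displaystyle\int\mathrm{dist}^2(e_{L,\xi},U_L)\,d\nu(\xi)\le10B^4/N$.

*Proof.* Put $s_\ell=2^{(\ell-L)/2}$ and
$$E_\ell=\int\mathrm{dist}^2(e_{\ell,s_\ell\xi},U_\ell)\,d\nu(\xi).$$
Since $s_0^2=1/N$, equations (1) and (4) give $E_0\le6B^4/N^2$.

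Fix $\ell<L$. We have $s_\ell=s_{\ell+1}/\sqrt2$ and $N^{-1/2}\le s_{\ell+1}\le1$. By (5) and Lemma 4,
$$\int\mathrm{dist}^2(e_{\ell,s_\ell\xi},W_\ell)\,d\nu=E_\ell+\int\mathrm{loss}_\ell(s_{\ell+1}\xi)\,d\nu\le E_\ell+2N^{-5/2}.$$
If a unit vector $e$ has squared distance $z$ from $W$, then $e\otimes e$ has squared distance $1-(1-z)^2\le2z$ from $W\otimes W$. Thus (2) gives
$$E_{\ell+1}\le2E_\ell+4N^{-5/2}.$$
It follows that $E_L\le NE_0+4N^{-3/2}\le10B^4/N$. ∎

The measure $\nu$ involves the weights $a_j^2$. We now return to the signed weights $a_j$, at the cost of a factor $\sqrt m$.

**Lemma 6.** *The function $X\mapsto f(\bar X)$ is within distance $2\theta$ of $U_L$.*

*Proof.* Define
$$g_\delta(t)=\mathbb E\big[(t+\eta)_+e^{-\delta(t+\eta)}\big],\qquad f_\delta(x)=\sum_ja_j\,g_\delta(w_j^Tx).$$
Since $0\le g(t)-g_\delta(t)\le\delta(1+t^2)$, we have $\|f-f_\delta\|\le3B^2\delta=\theta$.

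The Fourier transform of $z_+e^{-\delta z}$ is $(\delta+\mathrm i\omega)^{-2}$. By Fourier inversion,
$$g_\delta(t)=\frac1{\sqrt{2\pi}}\int\frac{e^{\mathrm i\omega t}}{(\delta+\mathrm i\omega)^2}\,\phi(\omega)\,d\omega .$$
Distance to a subspace is a seminorm. Using $\phi\le\sqrt2\mu$, then Cauchy–Schwarz, and then Lemma 5, we obtain
$$\mathrm{dist}\big(f_\delta(\bar X),U_L\big)\le\frac1{\delta^2}\sum_j|a_j|\,\mathbb E_{\omega\sim\mu}\,\mathrm{dist}(e_{L,\omega w_j},U_L)\le\frac1{\delta^2}\sqrt{\frac{10mB^4}{N}}\le\theta.\qquad∎$$

### 4.5 Proof of Theorem 1

By Lemma 3, the conclusion of Lemma 6 holds with probability at least $0.95$. Condition on such an outcome, and let $\Gamma$ be the stored basis of $U_L$. It has at most $(r+1)^2$ entries.

For a fresh example, put $X=\mathrm{Lift}_L(x;G)$ with a fresh Gaussian $G$. Then $\mathbb E[y\mid X]=f(\bar X)$. So the projection of $f(\bar X)$ onto $U_L$ is $\beta^T\Gamma$, where $\beta=\mathbb E[y\,\Gamma(X)]$.

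Let $\tilde y$ be $y$ clipped to $[-T,T]$, where $T=16B^2/\theta$, and put $\tilde\beta=\mathbb E[\tilde y\,\Gamma(X)]$. Minkowski's inequality gives $\|y\|_{L^4}\le4B$, and $|y-\tilde y|\le y^2/T$. By Bessel's inequality,
$$\|\beta-\tilde\beta\|_2\le\|y-\tilde y\|_{L^2}\le\theta.$$

Let $\hat\beta$ be the average of $\tilde y\,\Gamma(X)$ over $n'=\lceil100T^2(r+1)^2/\theta^2\rceil$ fresh examples. Then
$$\mathbb E\|\hat\beta-\tilde\beta\|_2^2\le T^2(r+1)^2/n'\le\theta^2/100.$$
With probability at least $0.99$, therefore, $\|\hat\beta^T\Gamma-f(\bar X)\|\le4\theta$.

Finally, draw one Gaussian $G^\circ\in\Omega_L$ and output
$$\hat f(x)=\hat\beta^T\,\Gamma\big(\mathrm{Lift}_L(x;G^\circ)\big).$$
By Fubini's theorem, $\mathbb E_{G^\circ}\|\hat f-f\|^2\le16\theta^2=0.04\,\varepsilon^2$. By Markov's inequality, the total failure probability is at most $0.05+0.01+0.04=0.1$.

The algorithm uses $Ln+n'$ examples. Each basis is evaluated along a binary tree with at most $N$ leaves. A node forms one tensor product and applies a matrix with at most $(r+1)\max\{k+1,(r+1)^2\}$ entries. Since $N$ and $r$ are polynomial in $m$, $B$ and $1/\varepsilon$, the running time and the size of $\hat f$ are as claimed. ∎

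### 4.6 Full Description of the Algorithm

1. Start with the basis $(1,x_1,\dots,x_k)$ of $U_0$.
2. For $\ell=0,\dots,L-1$, with current basis $(1,\Psi)$:
   - Transform $n$ fresh examples by (6), and compute $\hat M$.
   - Keep $1$ and the functions $b^T\Psi$ for the top $r$ eigenvectors $b$ of $\hat M$. Keep all of $\Psi$ if it has at most $r$ entries.
   - Take all products $\psi(X)\psi'(X')$ of kept functions as the next basis.
3. Compute $\hat\beta$ from $n'$ fresh examples with clipped labels.
4. Draw $G^\circ$ and return $\hat f$.

**Remark (Stochastic Binary Neurons).** Theorem 1 also holds for the units $\mathbb 1\{w_j^Tx+\eta_j>0\}$. In the notation of Lemma 1, their variance is $\int_0^1K''(\rho)\,d\rho=\frac14\mathbb E_{\omega\sim\mu}\cos(\omega t)$, where the mixing density of $\mu$ is now $\frac2\pi(1-\rho^2)^{-1/2}$. Take $Z=2(y-y')^2$ in (6). In Lemma 6, use $\mathbb 1\{z>0\}e^{-\delta z}$, whose Fourier transform is $(\delta+\mathrm i\omega)^{-1}$. The moment bounds hold because the units are bounded, and the rest is unchanged.

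## 5 Hardness of Learning from One Label

A *statistical query* is a function of one example with values in $[-1,1]$. An oracle of tolerance $\kappa$ answers it with any number within $\kappa$ of its expectation.

**Theorem 2.** *For every integer $D\ge2$ there is a width $m_D$ such that the following holds as $k\to\infty$. Consider networks satisfying Assumption 1 with $m=m_D$, $B=1$ and $\tau=1$, and examples of either of these forms:*

*(a) $(x,y)$, where $y$ is one output of (3);*

*(b) $(x,\ f(x)+\eta_0,\ f(x)+\eta_0')$, where $\eta_0,\eta_0'$ are independent standard normal variables.*

*For every algorithm making at most $k^{D/8}$ queries of tolerance $k^{-D/8}$, there are a network and an oracle for which it achieves $\|\hat f-f\|\le1/(10k)$ with probability $o(1)$.*

Theorem 1 reaches this accuracy on the same networks in time $O_D(k^C)$, with $C$ independent of $D$. The hard networks come from the following lemma, which is proved in Appendix A.2.

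**Lemma 7.** *Let $D\ge2$ and $t\sim\mathcal N(0,1)$. There is a finite sum $Y=\sum_j\alpha_j(c_jt+\eta_j)_+$, with $|c_j|\le1$, such that $\mathrm{Var}(\mathbb E[Y\mid t])\ge1/16$ and*
$$\mathbb E[Y^p\,h_l(t)]=0\qquad\text{for all }1\le p,l\le D.$$
*There is also a finite sum $Y=\sum_j\alpha_j\,g(c_jt)$ with the same properties.*

*Proof of Theorem 2.* Constants in this proof may depend on $D$. We start with (a), and take the first $Y$ of Lemma 7. For a unit vector $u$, set $t=u^Tx$ and $y=Y/k+\eta_0$. This network satisfies Assumption 1 for large $k$. Call its mean output $f_u$.

The variable $Y$ is a Lipschitz function of finitely many Gaussians, so $\mathbb Ee^{\lambda Y^2}\le2$ for some $\lambda>0$. With respect to $\mathcal N(0,I_{k+1})$, the density of $(x,y)$ is
$$P_u(x,y)=\mathbb E\big[e^{yY/k-Y^2/(2k^2)}\,\big|\,t=u^Tx\big].$$
By Jensen's inequality, $\|P_u\|^2\le\mathbb Ee^{Y^2/k^2}\le2$ for large $k$. Its Hermite expansion is
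$$P_u=\sum_{p,l\ge0}\gamma_{pl}\,h_p(y)\,h_l(u^Tx),\qquad\gamma_{pl}=\frac{\mathbb E[Y^ph_l(t)]}{k^p\sqrt{p!}}.$$
Bessel's inequality gives $\sum_l\gamma_{pl}^2\le k^{-2p}\,\mathbb E[Y^{2p}]/p!\le2(\lambda k^2)^{-p}$.

Write $P_u=P_0+R_u+H_u$, collecting the terms with $l=0$, with $1\le l\le D$ and with $l>D$, respectively. The function $P_0$ does not depend on $u$. By Lemma 7, only terms with $p>D$ occur in $R_u$. Hence
$$\|R_u\|=O(k^{-D-1}),\qquad|\langle H_u,H_{u'}\rangle|\le2|u^Tu'|^{D+1}.$$
Let $u,u'$ be independent uniform unit vectors. For any query $q$,
$$\mathbb E_u\langle q,H_u\rangle^2=\big\langle q\otimes q,\ \mathbb E_u[H_u\otimes H_u]\big\rangle\le\big(\mathbb E_{u,u'}\langle H_u,H_{u'}\rangle^2\big)^{1/2}=O\big(k^{-(D+1)/2}\big).$$
By Markov's inequality, $\langle q,P_0\rangle$ is a valid answer to $q$ for all but an $O(k^{-D/4})$ fraction of the vectors $u$.

Let the oracle give this answer whenever it is valid. Fix the randomness of the algorithm, and consider the run in which every answer has this form. By a union bound, this is the actual run for all but an $o(1)$ fraction of the vectors $u$. Its output $\hat f$ does not depend on $u$.

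If $|u^Tu'|\le1/2$, the Hermite expansion gives
$$\|f_u-f_{u'}\|^2\ge2\,\mathrm{Var}(f_u)\,(1-|u^Tu'|)\ge\frac1{16k^2}.$$
So $\hat f$ cannot be within $1/(10k)$ of both functions. The fraction of vectors $u$ for which $\hat f$ is accurate is therefore at most $\mathbb P(|u^Tu'|>1/2)^{1/2}=o(1)$. Averaging over the randomness of the algorithm proves (a).

For (b), take the second $Y$ of Lemma 7 and let $f_u=Y/(\sqrt2k)$. If $y,y'$ are the two labels, then $(y+y')/\sqrt2$ equals $Y/k$ plus standard normal noise. The difference $(y-y')/\sqrt2$ is an independent standard normal variable and can be integrated out of every query. The same argument applies, since the separation is now $1/(4\sqrt2k)$ and we may first multiply $Y$ by $\sqrt2$ to restore it. ∎

Finally, we show that biases cannot be added to Theorem 1. A bias is a weight on a constant coordinate, so the theorem also cannot extend to all input distributions with $\mathbb E[xx^T]=I$. The proof, in Appendix A.3, adapts the reductions of [SZB21, LZZ24] to activation noise.

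**Proposition 1.** *Suppose that the units may have biases of magnitude at most $B$. If $f$ can be learned in time $\mathrm{poly}(k,m,B,1/\varepsilon)$ from Gaussian inputs, with any number of labels per input, then GapSVP has a polynomial-time quantum algorithm for some polynomial approximation factor.*

## A Proofs Omitted from the Main Text

### A.1 Proof of Lemma 3

Let $S=Z\,\Psi(X)\Psi(X')^T$. Since $M$ is symmetric, taking the symmetric part of the average does not increase its error.

For $\ell\ge1$ we have $d\le(r+1)^2$. Lemma 2 and the independence of $X,X'$ give
$$\mathbb E\|S\|_F^2\le C\big(\mathbb E\|\Psi\|_2^2\big)^2=Cd^2.$$
Hence $\mathbb E\|\hat M-M\|^2\le C(r+1)^4/n$.

For $\ell=0$ we use [Tro16, Theorem I]. For independent centered $k\times k$ random matrices $A_i$, it states that
$$\mathbb E\Big\|\sum_iA_i\Big\|^2\le C\log(2k)\max\Big\{\Big\|\sum_i\mathbb EA_iA_i^T\Big\|,\Big\|\sum_i\mathbb EA_i^TA_i\Big\|\Big\}+C\log^2(2k)\,\mathbb E\max_i\|A_i\|^2 .$$
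Here $S=ZXX'^T$ and $A_i=S_i-M$. By Lemma 2, both $\mathbb ESS^T$ and $\mathbb ES^TS$ are at most $Ck\,I$, and centering only decreases them. Also $(\mathbb E\|S\|^q)^{1/q}\le Cq^2k$ for $q\ge2$. Taking $q=2+\log n$ gives $\mathbb E\max_i\|A_i\|^2\le Ck^2\log^4(2n)$. Therefore
$$\mathbb E\|\hat M-M\|^2\le C\,\frac{k\log(2k)}n+C\,\frac{k^2\log^2(2k)\log^4(2n)}{n^2}.$$

A suitable $n=k\log^3(2k)\cdot\mathrm{poly}(r,N)$ makes both bounds at most $\Delta^2/(20L)$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 7

Let $\mathcal G$ be the linear span of the functions $g(ct)+g(-ct)$, for $0\le c\le1$.

**Step 1: $\mathcal G$ is dense among the even functions in Gaussian $L^{2D}$.** Suppose that an even function $\psi$ in the dual space annihilates $\mathcal G$. Then $\mathbb E[\psi(t)g(ct)]=0$ for $|c|\le1$. All derivatives of $g$ of positive order are bounded, so we may differentiate $2i$ times at $c=0$. This gives
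$$g^{(2i)}(0)\,\mathbb E[\psi(t)\,t^{2i}]=0.$$
Since $g(0)>0$ and $g''=\phi$, none of the numbers $g^{(2i)}(0)$ vanishes. Thus $\psi$ annihilates all polynomials. Polynomials are dense in Gaussian $L^{2D}$, so $\psi=0$.

**Step 2: a step function with vanishing moments.** Let $\mathcal I$ be the set of pairs $(p,l)$ with $1\le p,l\le D$ and $l$ even. For a random variable $Y$ defined jointly with $t$, put
$$\Lambda(Y)=\big(\mathbb E[Y^ph_l(t)]\big)_{(p,l)\in\mathcal I}.$$
By Hölder's inequality, $\Lambda$ is Lipschitz on bounded subsets of $L^{2D}$.

Lyapunov's theorem says that a finite nonatomic vector measure in finite dimension has convex range. Apply it repeatedly on $[0,\infty)$ and reflect. This partitions $\mathbb R$ into symmetric sets $S_1,\dots,S_D$, each of Gaussian mass $1/D$, with $\mathbb E[\mathbb 1_{S_i}h_l]=0$ for all even $l$ with $2\le l\le D$. Let $F_0=i$ on $S_i$. Then $\Lambda(F_0)=0$, and the standard deviation of $F_0$ is at least $1/2$.

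**Step 3: this zero is stable.** The even functions $F_0^{p-1}h_l$, for $(p,l)\in\mathcal I$, are linearly independent. Indeed, suppose that $\sum_{p,l}z_{pl}F_0^{p-1}h_l=0$. On $S_i$ this is a polynomial that vanishes on a set of positive measure. Hence $\sum_pz_{pl}\,i^{p-1}=0$ for all $i$ and $l$, and the Vandermonde determinant gives $z=0$.

The derivative of $\Lambda$ at $F_0$ is
$$\psi\mapsto\big(p\,\mathbb E[F_0^{p-1}h_l\psi]\big)_{(p,l)\in\mathcal I}.$$
By this independence and Step 1, it maps $\mathcal G$ onto $\mathbb R^{\mathcal I}$. Let $J:\mathbb R^{\mathcal I}\to\mathcal G$ be a linear right inverse. Then $\Lambda(F_0+Jz)=z+O(\|z\|_2^2)$. Fix $\rho>0$ so small that, on the ball $\|z\|_2\le\rho$,
$$\|\Lambda(F_0+Jz)-z\|_2\le\rho/2,\qquad\|Jz\|\le1/8 .$$

**Step 4: realization by a noisy network.** Choose $F_1\in\mathcal G$ close to $F_0$ in $L^{2D}$. The function $F_1+Jz$ is a combination of a fixed finite list of functions $g(ct)+g(-ct)$, with coefficients affine in $z$. Replace each $g(\pm ct)$ by the average of $R$ independent units $(\pm ct+\eta)_+$, and call the result $Y_z$.

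We have $\mathbb E[Y_z\mid t]=F_1+Jz$. Each average is an $R^{-1/2}$-Lipschitz function of its noise variables. By Gaussian concentration, uniformly on the ball,
$$\|Y_z-(F_1+Jz)\|_{L^{2D}}=O(R^{-1/2}).$$
Choosing first $F_1$ and then $R$, we can ensure that $\|F_1-F_0\|\le1/8$ and that $\|\Lambda(Y_z)-z\|_2\le\rho$ on the ball.

The continuous map $z\mapsto z-\Lambda(Y_z)$ now sends the ball into itself. Brouwer's theorem gives a point $z$ with $\Lambda(Y_z)=0$. The moments with odd $l$ vanish too, since the conditional law of $Y_z$ is the same at $t$ and at $-t$. The standard deviation of $F_1+Jz$ is at least $\frac12-\frac18-\frac18=\frac14$. This proves the first claim. For the second, use $Y_z=F_1+Jz$ in the same argument. ∎

### A.3 Proof of Proposition 1

The Continuous LWE problem asks to distinguish two distributions on pairs $(x,z)$ with $x\sim\mathcal N(0,I_k)$. In the first, $z$ is independent of $x$ and uniform on $[0,1)$. In the second, $z=2\sqrt k\,u^Tx+e \bmod 1$, where $u$ is a hidden random unit vector and $e$ is centered Gaussian noise. For any inverse polynomial noise variance, a polynomial-time distinguisher gives the quantum algorithm in the statement ([BRST21, Corollary 3.2], in the normalization of [LZZ24]).

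Let $A(t)=(t+\eta)_++(-t+\eta')_+$, with fresh noise at every occurrence. Define
$$H(t)=A(t+1)-2A(t)+A(t-1),\qquad Y(t)=\sum_{|l|\le k}H(t-4l).$$
For $t=8\sqrt k\,u^Tx$, this is a noisy network with biases, whose width and parameters are $O(k)$. Dividing the labels by $8(2k+1)$ normalizes its output weights. It has three properties.

1. **It is nearly periodic.** For $|t|\ge k$, the law of $H(t)$ is within $e^{-\Omega(k^2)}$ of $\mathcal N(0,6)$ in total variation. Suppose that $|t|,|t'|\le2k$ and $t-t'\in4\mathbb Z$. Then $Y(t)$ and $Y(t')$ differ only in equally many such summands, so their laws are within $e^{-\Omega(k^2)}$.
2. **It is stable under shifts.** The laws of $Y(t)$ and $Y(t+s)$ are within $O(\sqrt k\,|s|)$ in total variation, because $O(k)$ independent Gaussian inputs to the units are shifted by $\pm s$.
3. **Its mean oscillates.** We have $\mathbb EH(t)=2\,\mathbb E(1-|t+\eta|)_+$, so $0\le\mathbb EY(t)\le2$. On $|t|\le2k$, this mean is within $o(1)$ of the $4$-periodic function $F(t)=\sum_{l\in\mathbb Z}\mathbb EH(t-4l)$. Moreover,
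$$c:=\frac14\int_0^4F(t)\cos\frac{\pi t}2\,dt=\frac{e^{-\pi^2/8}}2\int_{-1}^1(1-|s|)\cos\frac{\pi s}2\,ds>0 .$$

Suppose that the learner needs at most $n=\mathrm{poly}(k)$ labels in total to learn $\mathbb EY(t)$ to error $c/4$. Let $e$ have standard deviation $1/(nk)$. Given a sample $(x,z)$, label $x$ with independent copies of $Y(4z)$.

In the second case of Continuous LWE, $4z\equiv t+4e\pmod4$, and $|t|\le k$ with probability $1-e^{-\Omega(k)}$. By properties 1 and 2, the simulated data are within $o(1)$ of genuine data in total variation.

Run the learner up to its time bound, and clip its output $\hat f$ to $[0,2]$. When it succeeds, property 3 gives
$$\mathbb E[\hat f(x)\cos(2\pi z)]\ge 3c/4-o(1),$$
because $t\bmod4$ is asymptotically uniform. In the first case of Continuous LWE, this expectation is zero for every $\hat f$. Estimating it on fresh samples distinguishes the two cases. ∎
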